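# The value of insider information and the cost of model uncertainty in Lévy markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurer trades $d$ risks until time $T$. Their returns form a Lévy process with finite mean, and her positions lie in a convex solvency set with no arbitrage or redundant direction. As an insider she knows the Brownian motion at a time $T_0>T$ and the sizes of all jumps up to $T_0$, but not the jump times. This signal can carry infinite Shannon information and violate Jacod's hypothesis. We show that Cover's universal portfolio, run backwards from $T_0$, gives her a supermartingale deflator, by one formula for all such markets. Consequently her gain in logarithmic utility, plus the loss of a universal portfolio that learns the model from data of length $T_0-T$, is at most $d\ln\frac{T_0}{T_0-T}$. Equality holds in complete Brownian–Poisson markets, and this number is the exact minimax regret against the insider. The bound on her gain extends to integrable adapted coefficients. For polyhedral solvency sets, her utility stays bounded as $T\uparrow T_0$ if and only if the return in every unbounded direction has finite variation. Finally, we find the value for an ambiguity-averse insurer, small or large, up to an explicit error, assuming moderate price influence and a strictly solvent maximizer of an explicit function.

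## 1. Introduction

A basic question about insider trading is how much a given piece of the future is worth. Pikovsky and Karatzas [21] answered it in a Brownian market. A logarithmic investor who trades until $T$ and knows the Brownian motion at $T_0>T$ gains $\frac12\ln\Lambda$ per dimension, where
$$\Lambda=\frac{T_0}{T_0-T}.$$
More generally, the gain in a complete continuous market is a mutual information [3, 4]. The use of mutual information as an upper bound goes back to [6].

Less is known with jumps. Di Nunno et al. [13] derived optimality equations in Lévy markets and solved Poisson examples. Entropy formulas and further examples appear in [5, 11]. The papers [9, 18] show that jumps can keep the utility finite even when $T=T_0$. Deflators for an insider are constructed in [1] under Jacod's hypothesis, which requires the conditional laws of the signal to be absolutely continuous with respect to its law.

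Jumps are essential for an insurer. Insider information was added to the investment and risk control model of [24] in [20]. Yu, Cheng and Song [23], whose paper is our starting point, added model uncertainty and price influence. They compute the value for a small insurer in the continuous model. For claims of a single size they obtain a strategy in half closed form, and they note that the value is hard to compute with jumps. For a large ambiguity-averse insurer they reach a quadratic backward equation, without jumps. Their explicit robust formulas use market completeness and a conditional density of the signal, the Donsker $\delta$ functional. Neither need be available for a general claim distribution.

We replace that density by an integral over portfolios. This reveals a sharp relation between what an insider gains and what a trader loses by not knowing the model. Our insider knows the Brownian endpoint and the unordered list of jumps up to $T_0$. Unless stated otherwise, the market is a $d$-dimensional Lévy market with finite mean, and positions lie in a convex solvency set satisfying Assumption 3.3. We prove the following.

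- If $X^p_{t,T_0}$ is the growth factor of the constant portfolio $p$ over $(t,T_0]$, then $(T_0-t)^d\int X^p_{t,T_0}\,dp$ is a supermartingale deflator for the insider (Theorem 4.1). The formula contains neither the drift nor the Lévy measure.

- The insider's logarithmic gain and the loss of Cover's universal portfolio [10], trained on data of length $T_0-T$, add up to at most $d\ln\Lambda$ (Theorem 5.1). In complete Brownian–Poisson markets her optimal wealth is exactly $\Lambda^d$ times that of the universal portfolio (Proposition 5.2). The minimax regret against the insider, over all markets of our class, equals $d\ln\Lambda$ (Theorem 5.3).

- Her gain is at most $d\ln\Lambda$, twice the Brownian value, also for integrable adapted coefficients and any number of driving noises (Theorem 6.2).

- For polyhedral solvency sets, we give a necessary and sufficient condition for her utility to blow up as $T\uparrow T_0$ (Theorem 6.4).

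- Under an entropy penalty, the robust value for a small or large insurer equals a $d$-dimensional maximum up to an explicit error (Theorem 7.1). This needs a bound on the price influence and a strictly solvent maximizer.

Section 2 proves the identity on which the results rest, and Section 3 sets up the model. Section 4 constructs the deflator, and Section 5 compares the insider with a learner. Section 6 treats the small insurer without ambiguity, and Section 7 the ambiguity-averse and large insurer. Section 8 concludes. Routine facts are proved in the appendix.

## 2. The averaging identity

Let $W$ be a Brownian motion of any finite dimension. Let $N$ be an independent Poisson random measure on $(0,T_0]\times(\mathbb R^d\setminus\{0\})$ with intensity $dt\,\nu(dz)$, where $\int(|z|^2\wedge|z|)\,\nu(dz)<\infty$. Write $\tilde N$ for the compensated measure, and put
$$R_t=bt+\sigma W_t+\int_0^t\!\!\int z\,\tilde N(ds,dz),\qquad c=\sigma\sigma^\top,\qquad |p|_c^2=p\cdot cp. \tag{2.1}$$
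We refer to [15, 22] for stochastic calculus.

The *unordered record* of $(s,T_0]$ is
$$\Sigma_s=\big(W_{T_0}-W_s,\ N((s,T_0]\times\cdot\,)\big),\qquad \Sigma=\Sigma_0 .$$
Let $Y$ be a further signal that is conditionally independent of $(W,N)$ given $\Sigma$. It may be trivial. Let $\mathcal F^0_t$ be the natural filtration of $(W,N)$, and let $\mathcal H^0_t=\mathcal F^0_t\vee\sigma(\Sigma,Y)$. Their usual augmentations are $\mathcal F_t$ and $\mathcal H_t$.

Fix a closed convex set $C\subset\mathbb R^d$ that contains $0$, has nonempty interior, and satisfies
$$1+p\cdot z\ge0\qquad\text{for all }p\in C,\ z\in\operatorname{supp}\nu. \tag{2.2}$$
Put $C_n=C\cap\{|p|\le n\}$. For $p\in C$ define
$$X^p_{s,t}=\exp\Big\{p\cdot(R_t-R_s)-\tfrac{t-s}2|p|_c^2\Big\}\prod_{s<v\le t}(1+p\cdot\Delta R_v)e^{-p\cdot\Delta R_v},\qquad X^p_t=X^p_{0,t}. \tag{2.3}$$
As a function of $p$, this is continuous, log-concave, and positive in the interior of $C$. It is multiplicative over adjacent intervals, and $\mathbb EX^p_{s,t}=e^{(t-s)p\cdot b}$. The factor $X^p_{s,T_0}$ is a function of $\Sigma_s$, so it is $\mathcal H_s$-measurable.

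Part (i) below is the classical bridge property of Lévy processes [14]. Part (ii) is its multiplicative counterpart.

**Proposition 2.1.** *Let $0\le s<t<T_0$ and $a=(t-s)/(T_0-s)$.*

*(i) Let $L_t=\alpha_0t+\alpha\cdot W_t+\int_0^t\!\int f(z)\tilde N(dv,dz)$, with $\int(f^2\wedge|f|)\,d\nu<\infty$. Then $\mathbb E[L_t-L_s\mid\mathcal H_s]=a(L_{T_0}-L_s)$. Hence*
$$L_t-\int_0^t\frac{L_{T_0}-L_v}{T_0-v}\,dv$$
*is an $\mathcal H$-martingale on $[0,T_0)$.*

*(ii) For all $p,q\in C$,*
$$\mathbb E\big[X^q_{s,t}\,X^p_{t,T_0}\,\big|\,\mathcal H_s\big]=X^{aq+(1-a)p}_{s,T_0}. \tag{2.4}$$

*Proof.* We first condition on $\mathcal H_s^0$. By the assumption on $Y$ and the independence of increments, this amounts to conditioning on $\Sigma_s$. Put $\tau=T_0-s$. Given $\Sigma_s$, the jumps fall in $(s,t]$ independently, each with probability $a$. Moreover,
$$W_t-W_s=a(W_{T_0}-W_s)+\zeta,\qquad \zeta\sim\mathcal N\big(0,a(1-a)\tau I\big),$$
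with $\zeta$ independent of $\Sigma_s$ and of the jump times. This gives the first assertion of (i) when $f$ vanishes near the origin. The general case follows by $L^1$ convergence.

For (ii), let $w=aq+(1-a)p$, and remove from $R$ its compensated jumps with $|z|\le1/n$. The product in (2.4) then splits into a drift factor, finitely many jump factors and a Brownian factor. The drift factor is that of $X^w_{s,T_0}$. A jump $z$ contributes on average
$$a(1+q\cdot z)+(1-a)(1+p\cdot z)=1+w\cdot z .$$
The Brownian factor has conditional mean
$$\exp\Big\{w\cdot\sigma(W_{T_0}-W_s)+\tfrac\tau2\big[a(1-a)|q-p|_c^2-a|q|_c^2-(1-a)|p|_c^2\big]\Big\},$$
and the square bracket equals $-|w|_c^2$. So (2.4) holds for the truncated process. Letting $n\to\infty$ along a subsequence, Fatou's lemma gives "$\le$" in (2.4). Both sides have expectation $e^{\tau w\cdot b}$, so they are equal.

To pass to $\mathcal H_s$, apply these identities at times $s'\downarrow s$, and use backward martingale convergence and right continuity. Finally, the first assertion of (i) says that $(L_{T_0}-L_v)/(T_0-v)$ is a martingale, which yields the second. ∎

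## 3. Model formulation

Fix $0<T<T_0$, and put $\delta=T_0-T$ and $\Lambda=T_0/\delta$. The components of $R$ are the excess returns of the traded risks, and wealth is discounted.

The small insurer of [23] with constant coefficients is a case with $d=2$. There $R^1$ is the excess return of the stock, and $R^2$ is premium income less claims per policy. A position consists of the investment proportion and the liability ratio.

By Proposition 2.1(i), $R$ is an $\mathcal H$-semimartingale on $[0,T]$.

**Definition 3.1.** A strategy $u$ is *admissible* if it is $\mathcal H$-predictable, $C$-valued and $R$-integrable on $[0,T]$. Its wealth is the stochastic exponential $X^u=\mathcal E(\int u\cdot dR)\ge0$. A *step strategy* has the form $\sum_ku_k1_{(t_k,t_{k+1}]}$, where the partition is finite and deterministic, and $u_k$ is $\mathcal H^0_{t_k}$-measurable with finitely many values in $C$.

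The wealth of a step strategy is a product of factors (2.3), so it is defined path by path.

**Lemma 3.2.** *For every admissible $u$ there are step strategies $u^n$ with $X^{u^n}\to X^u$ uniformly on $[0,T]$ in probability.*

As in [23], the insider must stay solvent against every jump that is publicly possible. Otherwise, once she knew that no claims remained, she could in a pure jump model sell unlimited insurance at no risk.

We call $\xi\ne0$ an *unbounded direction* if $\mathbb R_+\xi\subset C$.

**Assumption 3.3.** There is no unbounded direction $\xi$ for which $\xi\cdot R$ is nondecreasing.

This excludes arbitrage and redundancy in unbounded directions. It always holds when $C$ is compact. The growth rate of a constant portfolio is
$$g(p)=p\cdot b-\tfrac12|p|_c^2+\int\big[\ln(1+p\cdot z)-p\cdot z\big]\nu(dz)\in[-\infty,\infty). \tag{3.1}$$

**Lemma 3.4.** *Under Assumption 3.3:*

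*(i) For fixed $s<t$, almost surely $X^p_{s,t}\le Ae^{-B|p|}$ on $C$, for some random $A,B\in(0,\infty)$.*

*(ii) The function $g$ attains its maximum on $C$. If $p^*$ is a maximizer, then $X^p/X^{p^*}$ is an $\mathcal F$-supermartingale for every $p\in C$.*

An expectation is taken to be $-\infty$ if the negative part is not integrable. Let $V^{\mathcal H}=\sup_u\mathbb E\ln X^u_T$, and define $V^{\mathcal F}$ in the same way for the public filtration. By Lemma A.1, $V^{\mathcal F}=Tg(p^*)=\mathbb E\ln X_T^{p^*}$.

Our first notion of model uncertainty is complete ignorance of $(b,c,\nu)$. A *learning rule* is a measurable nonanticipative functional that chooses a position in $C$ from two inputs. One is the past of $R$. The other is an independent path of $R$ of length $\delta$, which represents historical data. The same functional is used in every market, and it must be $R$-integrable in each.

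**Problem 3.5.** For fixed $C$, $T$ and $T_0$, find
$$\mathcal R=\inf_{\text{rules}}\ \sup_{\text{markets}}\ \big(V^{\mathcal H}-\mathbb E\ln X_T^{\text{rule}}\big),$$
where the supremum runs over all markets (2.1) satisfying (2.2) and Assumption 3.3.

Our second notion is the entropy penalty used in [23]. It is treated in Section 7.

## 4. A model-free deflator for the insider

Define
$$D_t=(T_0-t)^d\int_CX^p_{t,T_0}\,dp,\qquad 0\le t\le T. \tag{4.1}$$
This variable is $\mathcal H_t$-measurable and positive. It is finite by Lemma 3.4(i).

**Theorem 4.1.** *Under Assumption 3.3, for every admissible $u$ and all $0\le s\le t\le T$,*
$$\mathbb E[X^u_tD_t\mid\mathcal H_s]\le X^u_sD_s .$$
*Thus $X^uD/D_0$ is an $\mathcal H$-supermartingale.*

*Proof.* Let $q\in C$, $s<t$ and $a=(t-s)/(T_0-s)$, so that $T_0-t=(1-a)(T_0-s)$. By Tonelli's theorem, (2.4) and the substitution $w=aq+(1-a)p$,
$$\mathbb E[X^q_{s,t}D_t\mid\mathcal H_s]=(T_0-t)^d\int_CX^{aq+(1-a)p}_{s,T_0}\,dp=(T_0-s)^d\int_{aq+(1-a)C}X^w_{s,T_0}\,dw .$$
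Convexity gives $aq+(1-a)C\subset C$, so the right side is at most $D_s$.

The inequality remains true if $q$ is $\mathcal H_s$-measurable with finitely many values. Iterating over a partition proves the theorem for step strategies. Lemma 3.2 and the conditional Fatou lemma extend it to all admissible strategies. ∎

**Remark 4.2.** The integral in (4.1) is, up to normalization, the wealth of Cover's universal portfolio [10, 16] over $(t,T_0]$. Shrinking $C$ towards a point is the device by which Blum and Kalai [7] bound its regret against constant portfolios. A related convex combination appears in Agrawal's multinomial estimate [2]. Identity (2.4) is what allows us to apply the device to every dynamic strategy of the insider.

**Remark 4.3.** Suppose that $\nu\neq0$ has no atoms. Once a jump $z$ has been seen, the conditional law of $\Sigma$ is carried by records containing $z$. These form a null set for the law of $\Sigma$. So Jacod's hypothesis fails, and the mutual information between $\Sigma$ and $\mathcal F_T$ is infinite. Theorem 4.1 still applies, and it shows that the insider's terminal wealths are bounded in probability.

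## 5. The insider and the learner

Let $\mu$ be the random probability measure on $C$ with density proportional to $X^p_{T,T_0}$. Put
$$\hat X_t=\int_CX^p_t\,\mu(dp),\qquad \hat u_t=\frac{\int_Cp\,X^p_{t-}\,\mu(dp)}{\int_CX^p_{t-}\,\mu(dp)}. \tag{5.1}$$
Then $\hat X$ is the wealth of $\hat u$; see the appendix. The returns over $(T,T_0]$ are independent of $\mathcal F_T$ and serve only as a training path. Replacing them by historical data does not change the law of $\hat X$. Since $c$ can be read from the quadratic variation of the training path, $\hat u$ is a learning rule.

**Theorem 5.1.** *Under Assumption 3.3, every admissible $u$ satisfies*
$$\mathbb E\big[X^u_T/\hat X_T\,\big|\,\mathcal H_0\big]\le\Lambda^d. \tag{5.2}$$
*The insider's gain $V^{\mathcal H}-V^{\mathcal F}$ and the learner's loss $V^{\mathcal F}-\mathbb E\ln\hat X_T$ are nonnegative, and*
$$\big(V^{\mathcal H}-V^{\mathcal F}\big)+\big(V^{\mathcal F}-\mathbb E\ln\hat X_T\big)\le d\ln\Lambda. \tag{5.3}$$
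*Moreover, for every $\eta\ge0$ and every maximizer $p^*$ of $g$,*
$$\mathbb E\ln\big(\eta+X^u_T/X^{p^*}_T\big)\le\ln(1+\eta)+d\ln\Lambda. \tag{5.4}$$

*Proof.* Since $X^p_{0,T_0}=X^p_TX^p_{T,T_0}$, we have $D_0/D_T=\Lambda^d\hat X_T$. So (5.2) is Theorem 4.1 with $s=0$ and $t=T$.

The measure $\mu$ is independent of $\mathcal F_T$, so Lemma 3.4(ii) gives $\mathbb E[\hat X_T/X^{p^*}_T]\le1$. Together with (5.2) for $u=0$, this shows that $\ln\hat X_T$ is integrable. By Jensen's inequality the loss is nonnegative. The gain is nonnegative because $p^*$ is admissible. Jensen's inequality applied to (5.2) gives (5.3).

For (5.4), write
$$\ln\Big(\eta+\frac{X^u_T}{X^{p^*}_T}\Big)=\ln\frac{\eta X^{p^*}_T+X^u_T}{\hat X_T}+\ln\frac{\hat X_T}{X^{p^*}_T},$$
and apply Jensen's inequality to each term. ∎

The upper bounds also cover any insider whose filtration lies between $\mathcal F$ and $\mathcal H$. She might know the prices at $T_0$, the aggregate claims or the largest claim, exactly or with independent noise.

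**Proposition 5.2.** *Suppose that, after an invertible linear change of coordinates, the components of $R$ are independent and each has one of two forms: a standard Brownian motion with drift, or $N^j_t-\lambda_jt$ with $N^j$ a Poisson process and $\lambda_j>0$. Let $C$ be the largest set satisfying (2.2). Then some admissible $u$ has*
$$X^u_T=\Lambda^d\hat X_T\quad\text{almost surely}.$$
*This strategy is optimal, and equality holds in (5.3).*

*Proof.* The change of coordinates multiplies $D$ by a constant. In the new coordinates both $D$ and $X^u$ factor over the components. So it suffices to make $X^uD$ constant when $d=1$. Write $\tau=T_0-t$.

In the Brownian case $C=\mathbb R$ and
$$D_t=\sqrt{2\pi\tau}\,\exp\big\{(R_{T_0}-R_t)^2/(2\tau)\big\}.$$
For $u_t=(R_{T_0}-R_t)/\tau$, Itô's formula gives $d\ln D=-u\,dR+\frac12u^2dt=-d\ln X^u$.

In the Poisson case $C=[-1,\infty)$. If $n_t$ is the number of jumps in $(t,T_0]$, then
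$$D_t=\tau\int_{-1}^\infty(1+p)^{n_t}e^{-p\lambda\tau}\,dp=\frac{n_t!\,e^{\lambda\tau}}{\lambda(\lambda\tau)^{n_t}} .$$
Take $1+u_t=n_{t-}/(\lambda\tau)$. Between jumps, $d\ln X^u=(\lambda-n_t/\tau)\,dt=-d\ln D$. At a jump, $X^u$ is multiplied by $n_{t-}/(\lambda\tau)$ and $D$ by its reciprocal. ∎

These are the types of market solved in [23, Section 6], with constant coefficients. In the two formulas, $1/D$ is proportional to the conditional density of $R_{T_0}$ under the martingale measure. In this sense (4.1) extends the Donsker functional to incomplete markets.

**Theorem 5.3.** *The value of Problem 3.5 is $\mathcal R=d\ln\Lambda$, and the rule $\hat u$ attains it.*

*Proof.* The upper bound is (5.3). For the lower bound, fix an interior point $p_0$ of $C$ and numbers $\lambda,v>0$. Draw $\Theta\sim\mathcal N(0,vI_d)$ and consider the market
$$R_t=\lambda(\theta t+W_t),\qquad\theta=\lambda p_0+\Theta .$$
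Each value of $\Theta$ gives a market allowed in Problem 3.5. So the supremum over markets is at least the average over $\Theta$. Expectations below include this average.

Put $\phi_t=(W_{T_0}-W_t)/(T_0-t)$. For the insider, $R$ has drift $\lambda(\theta+\phi_t)$. By Lemma A.1, her average value is
$$\frac12\int_0^T\mathbb E\Big[|\theta+\phi_t|^2-\operatorname{dist}\big(\Theta+\phi_t,\lambda(C-p_0)\big)^2\Big]dt .$$
The distance is at most $|\Theta+\phi_t|$ and tends to $0$ as $\lambda\to\infty$. Since $\mathbb E|\phi_t|^2=d/(T_0-t)$, this value equals
$$\tfrac T2\,\mathbb E|\theta|^2+\tfrac d2\ln\Lambda-o(1).$$

In the learner's filtration, $R$ has drift $\lambda\hat\theta_t$, where $\hat\theta_t$ is the posterior mean of $\theta$. She has observed data of total length $\delta+t$, so
$$\mathbb E|\hat\theta_t|^2=\mathbb E|\theta|^2-\frac d{v^{-1}+\delta+t}.$$
By Lemma A.1 again, the average value of any rule is at most
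$$\frac12\int_0^T\mathbb E|\hat\theta_t|^2dt=\frac T2\,\mathbb E|\theta|^2-\frac d2\ln\frac{v^{-1}+T_0}{v^{-1}+\delta}.$$
Subtract, let $\lambda\to\infty$, and then let $v\to\infty$. ∎

For an arbitrary signal, only its information about the order of events has to be added to the bound.

**Corollary 5.4.** *Let Assumption 3.3 hold, and let $Y$ be any random variable with values in a Polish space, without the conditional independence assumption. Then every step strategy satisfies*
$$\mathbb E\ln\big(X^u_T/\hat X_T\big)\le d\ln\Lambda+I(Y;\mathcal F_T\mid\Sigma),$$
*where $I$ denotes conditional mutual information.*

*Proof.* Let $\mathbb P'$ keep the law of $(W,N)$ and draw $Y$ from its conditional law given $\Sigma$. By (5.2), $\mathbb E'[X^u_T/\hat X_T]\le\Lambda^d$. The ratio is measurable for $\mathcal F^0_T\vee\sigma(\Sigma,Y)$. On this $\sigma$-field the relative entropy $\operatorname{Ent}(\mathbb P|\mathbb P')$ equals $I(Y;\mathcal F_T\mid\Sigma)$. Now use the entropy inequality $\mathbb Ef\le\ln\mathbb E'e^f+\operatorname{Ent}(\mathbb P|\mathbb P')$. ∎

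From now on $Y$ is trivial unless it is specified.

## 6. The small insurer case: logarithmic utility

### 6.1. Adapted coefficients

We first take the infinitesimal form of Theorem 5.1. For a Lévy market put
$$m(s)=\mathbb E\sup_{p\in C}\ln X^p_s .$$

**Lemma 6.1.** *For every $s>0$ we have $m(s)\le s\sup_Cg+d$. Assumption 3.3 is not needed.*

*Proof.* Take $T_0=s$ and $T=as$. Let $P$ consist of $0$ and finitely many interior points of $C$. Let the insider hold throughout the point $u\in P$ that maximizes $X^p_{0,T_0}$. Proposition 2.1(i), applied to $L=\ln X^p$, gives
$$\mathbb E\ln X^u_T=a\,\mathbb E\max_{p\in P}\ln X^p_s .$$
By Theorem 5.1 for a compact set $C_n\supset P$, the left side is at most $as\sup_Cg-d\ln(1-a)$. Divide by $a$ and let $a\downarrow0$. Then let $P$ increase to a dense subset of $C$. ∎

Related estimates in discrete time are known for multinomial samples [2] and for one betting fraction [19].

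Now let $N$ have marks in $\mathbb R^k\setminus\{0\}$, for any $k$, with any Lévy measure $G$. Define $\mathcal H$ as before; Proposition 2.1(i) is unchanged. Let
$$dR_t=b_t\,dt+\sigma_t\,dW_t+\int\gamma_t(z)\,\tilde N(dt,dz), \tag{6.1}$$
with $\mathcal F$-predictable coefficients such that
$$\mathbb E\int_0^T\Big(|b_t|+|\sigma_t|^2+\int\big(|\gamma_t|^2\wedge|\gamma_t|\big)dG\Big)dt<\infty,\qquad 1+p\cdot\gamma_t(z)\ge0\ \text{ for }p\in C. \tag{6.2}$$

Freeze the coefficients at time $t$, and drive the resulting Lévy market by the noise on $(t,T_0]$. Let $g_t$ be its growth rate (3.1), and put $\tau=T_0-t$. Its total return and the logarithmic growth of a constant portfolio are
$$\bar R_t=\tau b_t+\sigma_t(W_{T_0}-W_t)+\int\gamma_t(z)\,\tilde N((t,T_0]\times dz),$$
$$\ell_t(p)=p\cdot\bar R_t-\tfrac\tau2|\sigma_t^\top p|^2+\int\big[\ln(1+p\cdot\gamma_t(z))-p\cdot\gamma_t(z)\big]N((t,T_0]\times dz).$$

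By Proposition 2.1(i), $W$ has $\mathcal H$-drift $(W_{T_0}-W_t)/\tau$, and $N$ has $\mathcal H$-compensator $\tau^{-1}N((t,T_0]\times dz)\,dt$. Hence $R$ has $\mathcal H$-drift $\bar R_t/\tau$. This is immediate when $\sigma$ is bounded and $\gamma$ vanishes for small $z$. The general case follows from (6.2) by taking limits, in $L^1$ for the part with $|\gamma|>1$ and in $L^2$ for the other stochastic integrals.

So the growth rate computed from the $\mathcal H$-characteristics of $R$ is $\ell_t(p)/\tau$. The noise after $t$ is independent of $\mathcal F_t$. Lemma 6.1 and the identity $\mathbb E[\ell_t(p)\mid\mathcal F_t]=\tau g_t(p)$ therefore give
$$\sup_Cg_t\ \le\ \frac1\tau\,\mathbb E\Big[\sup_C\ell_t\,\Big|\,\mathcal F_t\Big]\ \le\ \sup_Cg_t+\frac d{T_0-t}.$$
Integrate over $[0,T]$ and apply Lemma A.1 in both filtrations. We have proved the following.

**Theorem 6.2.** *In the market (6.1), under (6.2),*
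$$V^{\mathcal H}=\mathbb E\int_0^T\frac{\sup_{p\in C}\ell_t(p)}{T_0-t}\,dt,\qquad V^{\mathcal F}\le V^{\mathcal H}\le V^{\mathcal F}+d\ln\Lambda .$$
*In the Lévy market (2.1), in particular, $V^{\mathcal H}=\int_\delta^{T_0}m(s)\,ds/s$.*

**Remark 6.3.** The Brownian constant $d/2$ is not an upper bound. Take a compensated Poisson process of rate one and $C=[-1,\infty)$. Then $V^{\mathcal F}=0$ and $m(s)=\mathbb E[N_s\ln(N_s/s)]$, so that $m(1)=0.573\ldots$ By taking independent copies, the best universal constant lies between $0.573\,d$ and $d$.

### 6.2. The limit $T\uparrow T_0$

Return to the Lévy market (2.1) under Assumption 3.3. By Theorem 6.2, $V^{\mathcal H}$ stays bounded as $T\uparrow T_0$ exactly when
$$\int_0^{T_0}m(s)\,\frac{ds}s<\infty. \tag{6.3}$$
We use two classical formulas of ruin theory, those of Spitzer and of Pollaczek and Khinchine [12, Chapter 3]. If a Lévy process $L$ has no negative jumps, finite variance and negative mean, they state that
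$$\int_0^\infty\mathbb E[L_s^+]\,\frac{ds}s=\mathbb E\sup_{s\ge0}L_s=\frac{\operatorname{Var}L_1}{2|\mathbb EL_1|}. \tag{6.4}$$

*Step 1: a half-line.* Let $d=1$ and $C=[0,\infty)$, so that $R$ has no negative jumps. For $x>0$ put
$$L^x_s=\partial_x\ln X^x_s=R_s-xcs-\sum_{v\le s}\frac{x(\Delta R_v)^2}{1+x\Delta R_v}.$$
This is a Lévy process in $s$ with jumps in $(0,1/x)$. Its mean is $g'(x)$ and its variance is $|g''(x)|$ per unit time.

The limit $g'(\infty)$ is $-\infty$ if $c>0$, and $b-\int z\,\nu(dz)$ otherwise. It is negative by Assumption 3.3, and it is finite exactly when $R$ has finite variation. Choose $x_0\ge1$ with $g'(x_0)<0$, and put
$$m_0(s)=\int_{x_0}^\infty\mathbb E[(L^x_s)^+]\,dx .$$
By concavity, $m(s)=\int_0^\infty\mathbb E[(L^x_s)^+]\,dx$. Since $L^x\le R$, we have
$$0\le m(s)-m_0(s)\le x_0\mathbb E|R_s|=O(\sqrt s)\qquad(s\downarrow0).$$
Formula (6.4) gives
$$\int_0^\infty m_0(s)\,\frac{ds}s=\int_{x_0}^\infty\frac{|g''(x)|}{2|g'(x)|}\,dx=\frac12\ln\frac{g'(\infty)}{g'(x_0)}. \tag{6.5}$$

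It remains to check that the range $s\ge T_0$ contributes a finite amount. For $x\ge x_0$ the jumps of $L^x$ are at most one, and $|g''(x)|\le|g''(x_0)|$. So the fourth central moment of $L^x_s$ is at most $s|g''(x)|+3s^2|g''(x_0)|\,|g''(x)|$. Using $(y-M)^+\le y^4/M^3$ with $M=s|g'(x)|$, we get
$$\mathbb E[(L^x_s)^+]\le\frac{\text{const}\cdot|g''(x)|}{s\,|g'(x)|^3}\qquad(s\ge T_0).$$
The right side is integrable in $x$, so $m_0(s)=O(1/s)$. By (6.5), condition (6.3) holds if and only if $R$ has finite variation.

*Step 2: necessity in general.* If $\xi$ is an unbounded direction, then $m$ dominates the corresponding function for the market $\xi\cdot R$ on the half-line. So (6.3) forces $\xi\cdot R$ to have finite variation.

*Step 3: sufficiency for polyhedra.* Write $C=P+\operatorname{cone}(\xi_1,\dots,\xi_k)$, with $P$ a polytope and $\xi_j\neq0$. Suppose each $\xi_j\cdot R$ has finite variation. Its jumps are nonnegative, and its drift between jumps is negative by Assumption 3.3. Scale $\xi_j$ so that this drift is $-1$, and put
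$$S_s=-s+e\sum_{v\le s}\sum_j\xi_j\cdot\Delta R_v .$$
Take $p\in P$ and $x_j\ge0$, and let $x=\sum_jx_j$. We have $1+y+y'\le e^y(1+ey')$ for $y\ge-1$ and $y'\ge0$. Applying this to each jump in (2.3) gives
$$\ln X_s^{p+\sum_jx_j\xi_j}\le p\cdot R_s+\ln\mathcal E(xS)_s .$$
The supremum over $P$ of the first term has mean $O(\sqrt s)$. Step 1 applies to the second term, because $S$ has finite variation, finite mean and no negative jumps, and is not nondecreasing. Thus (6.3) holds.

These steps prove the following criterion.

**Theorem 6.4.** *In the Lévy market (2.1), let Assumption 3.3 hold and let $C$ be a polyhedron. Then $V^{\mathcal H}$ stays bounded as $T\uparrow T_0$ if and only if $\xi\cdot R$ has finite variation for every unbounded direction $\xi$.*

**Remark 6.5.** The solvency set is always a polyhedron when $d=1$, and it is a rectangle in the model of [23]. Boundedness for two-sided jumps agrees with the findings of [18]. For one-sided jumps and the largest solvency set, infinite variation alone causes the blow-up, even without a Brownian part.

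## 7. The ambiguity-averse and large insurer case

We keep the Lévy market (2.1). A large insurer's position changes the drift, and her logarithmic wealth is
$$U^u=\ln X^u_T+\int_0^Tu_t\cdot Ku_t\,dt .$$
Here $K$ is a symmetric matrix with
$$0\le2K\le\beta c\qquad\text{for some }\beta\in[0,1). \tag{7.1}$$
The small insurer has $K=0$ and $\beta=0$. In the notation of [23, Section 7], $K=\operatorname{diag}(\varrho,0)$, and (7.1) reads $0\le2\varrho<(1-\rho^2)\sigma^2$.

Let $\mathcal Q$ be the set of probabilities on $\mathcal H_T$ that agree with $\mathbb P$ on $\mathcal H_0$ and have finite relative entropy. The payoff of the game is
$$J(u,\mathbb Q)=\mathbb E_{\mathbb Q}U^u+\operatorname{Ent}(\mathbb Q|\mathbb P).$$
This is the penalty of [23, Sections 6 and 7]. Our priors may also distort the distribution of jump sizes, whereas those of [23] rescale each jump intensity as a whole.

Put $a=T/T_0$ and
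$$\Gamma(p)=T_0\big[g(p)-g((1-a)p)\big]+T\,p\cdot Kp. \tag{7.2}$$
Suppose that $\Gamma$ attains its maximum over $C$ at a point $p$ with
$$1+p\cdot z\ge\varepsilon\quad\nu\text{-a.e., for some }\varepsilon\in(0,1]. \tag{7.3}$$
Strict solvency of this kind is part of admissibility in [23]. Let $q=(1-a)p$ and
$$Z=X^p_{T,T_0}\big/X^q_{0,T_0}.$$
The variable $Z$ is $\mathcal H_T$-measurable. Identity (2.4), with the zero portfolio on $(0,T]$, gives $\mathbb E[Z\mid\mathcal H_0]=1$.

*Step 1: the lower bound.* The variable
$$U^p+\ln Z=\ln X^p_{0,T_0}-\ln X^q_{0,T_0}+T\,p\cdot Kp$$
is $\mathcal H_0$-measurable and integrable. It therefore has mean $\Gamma(p)$ under every $\mathbb Q\in\mathcal Q$. The entropy inequality gives $\mathbb E_{\mathbb Q}\ln Z\le\operatorname{Ent}(\mathbb Q|\mathbb P)$. Hence $J(p,\mathbb Q)\ge\Gamma(p)$ for all $\mathbb Q\in\mathcal Q$.

*Step 2: a prior.* Let $d\mathbb Q^*=Z\,d\mathbb P$. The density is the product of $1/X^q_T$ and $X^p_{T,T_0}/X^q_{T,T_0}$. By Girsanov's theorem the two periods remain independent under $\mathbb Q^*$, with the following dynamics.

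- On $(0,T]$, $W$ has drift $-\sigma^\top q$ and $N$ has Lévy measure $\nu_1=\nu/(1+q\cdot z)$.
- On $(T,T_0]$, $W$ has drift $\sigma^\top(p-q)$ and $N$ has Lévy measure $\nu_2=(1+p\cdot z)\nu_1\ge\varepsilon\nu_1$.

We have $\nu_1\le\nu/a$ and $\nu_2\le\nu/(1-a)$. With (7.3), this makes $\ln Z$ integrable under $\mathbb Q^*$. So $\mathbb Q^*\in\mathcal Q$ and $J(p,\mathbb Q^*)=\Gamma(p)$.

Let $\check R_t=R_t+2tKp$, and write $\check X$ for wealth in this market. Under $\mathbb Q^*$ it is a Lévy market on $[0,T]$. Let $\check g$ be its growth rate. Differentiating, as (7.3) permits, we find
$$\nabla\check g(p)=b+2Kp-c(p+q)+\int z\Big(\frac1{(1+p\cdot z)(1+q\cdot z)}-1\Big)\nu(dz)=\frac{\nabla\Gamma(p)}T .$$
The second equality uses
$$\frac1{1+y}-\frac{1-a}{1+(1-a)y}=\frac a{(1+y)(1+(1-a)y)}.$$
At a boundary point of $C$, the gradients stand for derivatives in directions into $C$. Since $p$ maximizes $\Gamma$ and $\check g$ is concave, $p$ maximizes $\check g$ on $C$.

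*Step 3: the insider's advantage under $\mathbb Q^*$.* On an auxiliary space, continue the dynamics of the first period up to the time $T_1=T+\varepsilon\delta$. Let $\Sigma'$ be the unordered record of $(0,T_1]$. Let $Y$ be an independent pair, consisting of a Gaussian vector with covariance $(1-\varepsilon)\delta I$ and an independent Poisson measure with intensity $\delta(\nu_2-\varepsilon\nu_1)$.

For a suitable mean of the Gaussian vector, the noise on $[0,T]$ together with $\Sigma'+Y$ has the same law as the noise on $[0,T]$ together with $\Sigma$ under $\mathbb Q^*$. Every step strategy $w$ therefore becomes a step strategy in the auxiliary model, with the same law of $\check X^w_T/\check X^p_T$.

Apply (5.4) there, with $T_1$ in place of $T_0$ and with a compact set $C_n$ containing $p$ and the values of $w$. For $\eta>0$ we obtain
$$\mathbb E_{\mathbb Q^*}\ln\big(\eta+\check X^w_T/\check X^p_T\big)\le\ln(1+\eta)+d\ln\Big(1+\frac T{\varepsilon\delta}\Big).$$
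By (7.1), every admissible strategy is $\check R$-integrable. Lemma 3.2 for $\check R$ and Fatou's lemma extend the inequality to all admissible $w$. Letting $\eta\downarrow0$ gives
$$\mathbb E_{\mathbb Q^*}\ln\big(\check X^w_T/\check X^p_T\big)\le d\ln\Big(1+\frac T{\varepsilon\delta}\Big). \tag{7.4}$$

*Step 4: the price influence.* For admissible $u$, put $A(u)=\int_0^T|u_t-p|_c^2\,dt$. By (7.1),
$$U^u-U^p=\ln\frac{\check X^u_T}{\check X^p_T}+\int_0^T(u_t-p)\cdot K(u_t-p)\,dt\le\ln\frac{\check X^u_T}{\check X^p_T}+\frac\beta2A(u).$$
The map $u\mapsto\ln\check X^u_T+\frac12A(u)$ is concave, because the continuous quadratic terms cancel. Take $w=\beta p+(1-\beta)u$, so that $A(w)=(1-\beta)^2A(u)$. Concavity gives
$$\ln\frac{\check X^w_T}{\check X^p_T}\ \ge\ (1-\beta)\Big[\ln\frac{\check X^u_T}{\check X^p_T}+\frac\beta2A(u)\Big]\ \ge\ (1-\beta)(U^u-U^p).$$
Now $J(u,\mathbb Q^*)=\Gamma(p)+\mathbb E_{\mathbb Q^*}[U^u-U^p]$, so (7.4) bounds $J(u,\mathbb Q^*)$ uniformly in $u$. Together with Step 1, this proves the next theorem.

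**Theorem 7.1.** *In the Lévy market (2.1), assume (7.1). Suppose that $\Gamma$ attains its maximum over $C$ at a point $p$ satisfying (7.3). Then*
$$\Gamma(p)\le\sup_u\inf_{\mathbb Q\in\mathcal Q}J(u,\mathbb Q)\le\inf_{\mathbb Q\in\mathcal Q}\sup_uJ(u,\mathbb Q)\le\Gamma(p)+\frac d{1-\beta}\ln\Big(1+\frac T{\varepsilon(T_0-T)}\Big).$$
*The constant strategy $p$ guarantees the lower bound, and the prior $\mathbb Q^*$ guarantees the upper bound.*

**Remark 7.2.** Let $T,T_0\to\infty$ with $T/T_0$ fixed. Then $\Gamma/T$, $p$ and the error term do not change. So $\Gamma(p)/T$ is the exact robust growth rate, and a constant strategy is optimal up to a bounded amount.

**Remark 7.3.** For $R_t=\iota t+W_t$, $C=\mathbb R$ and $K=0$,
$$\max\Gamma=\frac{\iota^2T}4+\frac{\iota^2T^2}{4(2T_0-T)}.$$
For uncorrelated risks, these are the two terms containing $\iota$ in the value computed in [23, Section 6.1.1] for information about the stock. Formula (7.2) is their counterpart for general jumps and price influence.

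## 8. Conclusion

Given the unordered record, holding two constant portfolios in succession yields on average the same wealth as holding their time average. Integrating this identity over the solvency set produces one deflator for all Lévy markets of our class. It shows that the insider's gain and the learner's loss share the bound $d\ln\frac{T_0}{T_0-T}$, and that no learning rule has a smaller worst-case regret.

Several questions remain open. We have not found the best constant for the insider's gain alone, nor all cases of equality in (5.3). The sufficiency part of Theorem 6.4 is proved only for polyhedra. The robust value is determined only up to the error term of Theorem 7.1.

## References

[1] B. Acciaio, C. Fontana and C. Kardaras, Arbitrage of the first kind and filtration enlargements in semimartingale financial models, *Stochastic Process. Appl.* 126 (2016).

[2] R. Agrawal, Finite-sample concentration of the multinomial in relative entropy, *IEEE Trans. Inform. Theory* 66 (2020).

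[3] J. Amendinger, P. Imkeller and M. Schweizer, Additional logarithmic utility of an insider, *Stochastic Process. Appl.* 75 (1998).

[4] S. Ankirchner, S. Dereich and P. Imkeller, The Shannon information of filtrations and the additional logarithmic utility of insiders, *Ann. Probab.* 34 (2006).

[5] S. Ankirchner and J. Zwierz, Initial enlargement of filtrations and entropy of Poisson compensators, *J. Theoret. Probab.* 24 (2011).

[6] A. R. Barron and T. M. Cover, A bound on the financial value of information, *IEEE Trans. Inform. Theory* 34 (1988).

[7] A. Blum and A. Kalai, Universal portfolios with and without transaction costs, *Machine Learning* 35 (1999).

[8] S. Brazitikos, A. Giannopoulos, P. Valettas and B.-H. Vritsiou, *Geometry of Isotropic Convex Bodies*, American Mathematical Society, 2014.

[9] H. N. Chau, W. J. Runggaldier and P. Tankov, Arbitrage and utility maximization in market models with an insider, *Math. Financ. Econ.* 12 (2018).

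[10] T. M. Cover, Universal portfolios, *Math. Finance* 1 (1991).

[11] B. D'Auria and J. A. Salmerón, Anticipative information in a Brownian–Poisson market, *Ann. Oper. Res.*, published online 2022.

[12] K. Dębicki and M. Mandjes, *Queues and Lévy Fluctuation Theory*, Springer, 2015.

[13] G. Di Nunno, T. Meyer-Brandis, B. Øksendal and F. Proske, Optimal portfolio for an insider in a market driven by Lévy processes, *Quant. Finance* 6 (2006).

[14] J. Jacod and P. Protter, Time reversal on Lévy processes, *Ann. Probab.* 16 (1988).

[15] J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed., Springer, 2003.

[16] F. Jamshidian, Asymptotically optimal portfolios, *Math. Finance* 2 (1992).

[17] C. Kardaras, No-free-lunch equivalences for exponential Lévy models under convex constraints on investment, *Math. Finance* 19 (2009).

[18] A. Kohatsu-Higa and M. Yamazato, Insider models with finite utility in markets with jumps, *Appl. Math. Optim.* 64 (2011).

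[19] J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith, Combining e-values using demi-supermartingales, arXiv:2603.10329 (2026).

[20] X. Peng and W. Wang, Optimal investment and risk control for an insurer under inside information, *Insurance Math. Econom.* 69 (2016).

[21] I. Pikovsky and I. Karatzas, Anticipative portfolio optimization, *Adv. Appl. Probab.* 28 (1996).

[22] P. Protter, *Stochastic Integration and Differential Equations*, 2nd ed., Springer, 2005.

[23] C. Yu, Y. Cheng and Y. Song, Robust optimal investment and risk control for an insurer with general insider information, arXiv:2207.04052 (2022).

[24] B. Zou and A. Cadenillas, Optimal investment and risk control policies for an insurer: expected utility maximization, *Insurance Math. Econom.* 58 (2014).

## Appendix A. Basic facts on wealth processes

These arguments are standard; compare [17] for Lemma 3.4(ii).

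*Proof of Lemma 3.2.* Convergence in the semimartingale topology implies uniform convergence in probability of the stochastic exponentials. Since $\int u1_{\{|u|\le n\}}\cdot dR\to\int u\cdot dR$ in that topology, we may assume that $u$ takes values in $C_n$.

Let $\Pi$ be the nearest-point projection onto $C_n$. Consider the bounded predictable processes $h$ for which $\int\Pi(h)\cdot dR$ is a limit of integrals of step strategies. This class contains the finite linear combinations, with vector coefficients, of indicators of sets $A\times(s,t]$ with $A\in\mathcal H^0_s$. It is closed under bounded pointwise limits, by dominated convergence for stochastic integrals. So it contains all bounded $\mathcal H^0$-predictable processes. On $(0,T]$, $u$ is indistinguishable from one of these. ∎

*Proof of Lemma 3.4.* For $p\in C$ put
$$\psi(p)=\tfrac12p\cdot b-\tfrac18|p|_c^2+\int\big[\sqrt{1+p\cdot z}-1-\tfrac12p\cdot z\big]\nu(dz),$$
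so that $\mathbb E(X^p_{s,t})^{1/2}=e^{(t-s)\psi(p)}$. Extend $g$ and $\psi$ by $-\infty$ outside $C$. Both are concave and upper semicontinuous, and both vanish at $0$.

Let $\xi$ be an unbounded direction, so that $\xi\cdot z\ge0$ for $\nu$-a.e. $z$. As $x\to\infty$, both $g(x\xi)/x$ and $2\psi(x\xi)/x$ tend to $-\infty$ if $c\xi\ne0$, and to $\xi\cdot b-\int\xi\cdot z\,\nu(dz)$ otherwise. The latter limit is negative, since otherwise $\xi\cdot R$ would be nondecreasing.

Hence the closed convex sets $\{g\ge-1\}$ and $\{\psi\ge-1\}$ contain no ray, and are compact. It follows that $g$ attains its maximum and that $\psi$ decreases at least linearly at infinity. Thus $\mathbb E\int_C(X^p_{s,t})^{1/2}dp<\infty$. A log-concave function with a positive finite integral is bounded by $Ae^{-B|p|}$ for some $A,B>0$ [8, Lemma 2.2.1]. This proves (i).

For (ii), $g(p^*)\ge0$ implies $1+p^*\cdot z>0$ for $\nu$-a.e. $z$. The function $g$ is finite at $(p+p^*)/2$, because $1+\frac12(p+p^*)\cdot z\ge\frac12(1+p^*\cdot z)$. By monotone convergence of difference quotients, the derivative of $g$ at $p^*$ towards $p$ is
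$$\vartheta=(p-p^*)\cdot(b-cp^*)-\int(p-p^*)\cdot z\,\frac{p^*\cdot z}{1+p^*\cdot z}\,\nu(dz)>-\infty .$$
Maximality gives $\vartheta\le0$. By Yor's product formula, $X^p/X^{p^*}$ is the stochastic exponential of a Lévy process with mean $\vartheta t$. It has independent multiplicative increments and expectation $e^{\vartheta t}$, so it is a supermartingale. ∎

*The universal portfolio is a wealth process.* Condition on $\mu$, which has a finite first moment by Lemma 3.4(i). By Lemma 3.4(ii) and the maximal inequality for supermartingales,
$$\sup_{t\le T}\int_C(1+|p|)X^p_t\,\mu(dp)<\infty\quad\text{almost surely}.$$
Integrate $dX^p=X^p_-\,p\cdot dR$ over $C_n$ by the stochastic Fubini theorem. Letting $n\to\infty$, dominated convergence gives $d\hat X=\hat X_-\hat u\cdot dR$.

**Lemma A.1.** *In some filtration, let $R$ be a special semimartingale with drift $b_t\,dt$, continuous covariation $c_t\,dt$ and jump compensator $\nu_t(dz)\,dt$. Suppose that each $\nu_t$ satisfies (2.2), and that*
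$$\mathbb E\int_0^T\Big(|b_t|+|c_t|+\int(|z|^2\wedge|z|)\,\nu_t(dz)\Big)dt<\infty .$$
*Let $g_t$ be (3.1) formed with $(b_t,c_t,\nu_t)$. Then*
$$\sup_u\mathbb E\ln X^u_T=\mathbb E\int_0^T\sup_Cg_t\,dt,$$
*where $u$ runs over the predictable, $C$-valued, $R$-integrable processes.*

*Proof.* Let $u$ be bounded and $0<\eta<1$. The process $X'=\eta+(1-\eta)X^u$ is the wealth of the $C$-valued strategy $u'=(1-\eta)X^u_-u/X'_-$. Since $1+u'\cdot z\ge\eta/X'_-$, Itô's formula shows that $\ln X'-\int g_t(u'_t)\,dt$ is a local martingale. We have $\ln X'\ge\ln\eta$ and $\sup_Cg_t\ge0$, so localization and Fatou's lemma give
$$\mathbb E\ln X'_T\le\mathbb E\int_0^T\sup_Cg_t\,dt .$$
Truncation and Fatou's lemma extend this to unbounded $u$. Now use $\ln X^u_T\le\ln X'_T-\ln(1-\eta)$ and let $\eta\downarrow0$.

Conversely, let $p_0=0$, and let $p_1,p_2,\dots$ be dense in the interior of $C$. Let $u^n_t$ be the first maximizer of $g_t$ among $p_0,\dots,p_n$. For these points $1+p_j\cdot z$ is bounded away from zero, so $\ln X^{u^n}-\int g_t(u^n_t)\,dt$ is a martingale. By concavity, $g_t(u^n_t)\uparrow\sup_Cg_t$. Monotone convergence completes the proof. ∎
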